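# How Many Link Functions Does a Persuasion Event Study Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun and Lee identify forward and backward persuasion rates in staggered difference-in-differences designs under parallel trends for a known link, and they check sensitivity by reporting a second link. We determine how far this check can be extended when the true link is known only to be log-concave and the menu of reported links is fixed in advance. With one treated cohort, two links bracket the truth. With two cohorts, no finite menu does: there is always a population with no treatment effect in which every listed link reports a forward event-study rate arbitrarily close to one. That example uses response probabilities near the boundary. When cell probabilities and their log-concave counterfactuals are bounded away from zero and one, the smallest log-concave menu whose range always comes within $\varepsilon$ of the truth with $K\ge2$ cohorts has size $\exp\{\Theta(\min\{K,\varepsilon^{-1/5}\}\log(1/\varepsilon))\}$. With an unrestricted number of cohorts, admitting arbitrary increasing links to the menu removes the logarithmic factor and nothing more.

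## 1. Introduction

A researcher who doubts a functional form usually tries another. If the answer barely moves, the doubt is set aside. This paper asks how many functional forms must be tried before that step is justified.

The question has a precise form in Jun and Lee (2026). They measure persuasion in difference-in-differences (DID) designs with binary outcomes. Their forward rate is the fraction persuaded among treated units who would otherwise not have acted. Their backward rate is the fraction persuaded among treated units who did act. Absent backlash, both are identified when untreated response probabilities move in parallel after a known transformation, the link. Jun and Lee derive the gap between the identity and logit links and recommend reporting both. They claim robustness only to the choice between those two. Could a longer list deliver robustness to all reasonable links?

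We take the reasonable links to be the quantile functions of log-concave densities. This class includes the identity, logit, probit, log, and complementary log-log links. For a single cohort, it is bracketed by two of its members, $\log p$ and $-\log(1-p)$. Event-study aggregation changes the picture, and we prove three results about it.

First, for any finite menu of strictly increasing links, there is a two-cohort population with a log-concave true link in which nobody is persuaded, yet every link on the menu reports a forward rate arbitrarily close to one.

Second, we find exactly what agreement establishes. Suppose that finitely many log-concave links all report approximately $\theta$. The true forward rate can still be anywhere in $[0,(1+\theta)/2)$, and the true backward rate can be any nonnegative number in $(2\theta-1,1)$. These endpoints are exact when the menu contains the two bracketing links.

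Both constructions use probabilities near zero or one. Our third and main result excludes such probabilities. A finite menu then achieves any accuracy $\varepsilon>0$, and we determine the logarithm of its minimal size up to constant factors. For log-concave menus and $K\ge2$ cohorts, it is
$$\min\{K,\varepsilon^{-1/5}\}\log(1/\varepsilon).$$
For arbitrary menus and sufficiently many cohorts, it is $\varepsilon^{-1/5}$.

All results concern population quantities and menus chosen before the cell probabilities are seen. A researcher who optimizes over links after seeing the data is not subject to these lower bounds.

Section 2 gives an example and reviews earlier work. Section 3 defines the parameters. Sections 4 and 5 state the results, Section 6 revisits the curriculum application, and Section 7 concludes. Proofs are in Appendix S-1.

## 2. A Motivating Example and Related Literature

### 2.1 Two Links That Agree on a Nonexistent Effect

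Consider the logit with a continuity correction,
$$\Lambda_\eta(p)=\log\frac{p+\eta}{1-p+\eta},\qquad \eta>0. \tag{1}$$
After rescaling, this family runs from the logit ($\eta\to0$) to the identity ($\eta\to\infty$). Suppose that parallel trends hold with $\eta=0.025$, that treatment has no effect, and that two equally large cohorts have the following response probabilities.

| Cohort | Control, before | Control, after | Treated, before | Treated, after | Identity counterfactual | Logit counterfactual |
|---|---|---|---|---|---|---|
| 1 | 0.800 | 0.500 | 0.950 | 0.7940 | 0.650 | 0.826 |
| 2 | 0.995 | 0.910 | 0.980 | 0.8594 | 0.895 | 0.713 |

The forward event-study rate is $0.24$ under the identity link and $0.25$ under the logit link. The true rate is zero. In each cohort, the true counterfactual lies between the two reported ones. But each reported link makes its large error in a different cohort, so the bracket is lost on averaging.

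### 2.2 Functional Form in DID

Wooldridge (2023) studies DID under a known nonlinear link, and Roth and Sant'Anna (2023) characterize when parallel trends hold for every monotone transformation of the outcome. Athey and Imbens (2006) give scale-free bounds for discrete outcomes, and Hounyo (2026) develops sharp bounds and inference with several pre-treatment dates. Chen and Roth (2024) show how sensitive treatment effects are to shifted logarithms of the outcome. Shifted logarithms of probabilities are the building blocks of our examples.

The closest procedures are the two-link comparison of Jun and Lee (2026, Theorem 2) and that of Ryu (2026), who bases inference on a prespecified set of Box–Cox transformations. Ryu assumes that some member of the set is adequate. We ask when a prespecified set can vouch for the links it omits.

Our two bracketing links correspond to transporting a risk ratio and a survival ratio. Huitfeldt, Goldstein, and Swanson (2018) and Cinelli and Pearl (2021) connect these extrapolations to probabilities of causation. The one-cohort bracket is an elementary consequence of log-concavity, and we claim no novelty for it.

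### 2.3 Robustness Checks and Approximation

Reporting a range across specifications goes back at least to Leamer (1983). Jaeger (2026) provides sampling theory for such ranges. We study their coverage in the absence of sampling error, and we know of no earlier lower bound on the number of links needed.

Log-concave links have third derivatives that are locally finite measures. Covering them in the uniform norm, as in Birman and Solomyak (1967), gives a menu with logarithmic size of order $\varepsilon^{-1/3}$. We show that the correct exponent is $1/5$. Our tools are classical: the inequality of Young (1912), the moment theorem of Richter (1957), and multiscale rounding in the style of Birman and Solomyak.

## 3. The Setup and Parameters

### 3.1 Event-Study Persuasion Rates

Fix an event time $j\ge0$, and let $\mu_{s,t}$ be the response probability at date $t$ of units first treated at date $s$, with $s=\infty$ for never-treated units. For the cohort adopting at $s_k$, write
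$$a_k=\mu_{s_k,s_k-1},\quad b_k=\mu_{\infty,s_k+j},\quad c_k=\mu_{\infty,s_k-1},\quad m_k=\mu_{s_k,s_k+j}.$$
A *design* consists of these numbers for $k=1,\dots,K$, all in $(0,1)$, and positive cohort weights $\pi_k$ that sum to one.

A *link* is a strictly increasing function $\Lambda:(0,1)\to\mathbb R$, and a *menu* is a finite nonempty set of links. A link constructs the counterfactual
$$\psi(a,b,c;\Lambda)=\sup\{p\in(0,1):\Lambda(p)\le\Lambda(a)+\Lambda(b)-\Lambda(c)\},\qquad\sup\emptyset=0.$$
This equals $\Lambda^{-1}\{\Lambda(a)+\Lambda(b)-\Lambda(c)\}$ whenever the latter is defined. Put
$$\psi_k(\Lambda)=\psi(a_k,b_k,c_k;\Lambda),\qquad\Psi(\Lambda)=\sum_k\pi_k\psi_k(\Lambda),\qquad\bar m=\sum_k\pi_km_k.$$
The forward and backward event-study rates reported by $\Lambda$ are
$$\theta^{(F)}(\Lambda)=\frac{\bar m-\Psi(\Lambda)}{1-\Psi(\Lambda)},\qquad\theta^{(B)}(\Lambda)=\frac{\bar m-\Psi(\Lambda)}{\bar m}, \tag{2}$$
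with $\theta^{(F)}=-\infty$ if $\Psi=1$. By Theorem 1 of Jun and Lee (2026), these are the causal persuasion rates under no anticipation, no backlash, and parallel trends on the scale $\Lambda$. No backlash means that treatment never moves a unit away from the target response.

### 3.2 Log-Concave Links

A link is *log-concave* if $\Lambda'=1/I$ for a positive concave function $I$ on $(0,1)$, which we call its *profile*. These links are the quantile functions of log-concave densities (Bobkov, 1996). The profiles of the identity, logit, and corrected logit are proportional to $1$, $p(1-p)$, and $(p+\eta)(1-p+\eta)$.

**Assumption 1 (Unknown Log-Concave Link).** There is no anticipation and no backlash. Untreated response probabilities lie in $(0,1)$ and satisfy parallel trends for some log-concave link common to all cohorts.

Call a log-concave link $\Lambda_0$ *compatible* with a design if $0<\psi_k(\Lambda_0)\le m_k$ for every $k$. The true link is compatible. Conversely, every compatible link describes a possible truth.

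**Lemma 1 (Realization).** *If $\Lambda_0$ is compatible with a design, some staggered-adoption population satisfying Assumption 1 generates that design and has causal rates $\theta^{(F)}(\Lambda_0)$ and $\theta^{(B)}(\Lambda_0)$. If $m_k=\psi_k(\Lambda_0)$ for all $k$, treatment affects no unit in this population.*

Let $\Lambda_{\log}(p)=\log p$ and $\Lambda_{\rm clog}(p)=-\log(1-p)$.

**Lemma 2 (One-Cohort Bracket).** *For every log-concave $\Lambda$, the value $\psi(a,b,c;\Lambda)$ lies between*
$$\psi(a,b,c;\Lambda_{\log})=\min\Big\{1,\frac{ab}c\Big\}\quad\text{and}\quad\psi(a,b,c;\Lambda_{\rm clog})=\max\Big\{0,1-\frac{(1-a)(1-b)}{1-c}\Big\}.$$

## 4. What Agreement among Links Can Establish

The first result places no shape restriction on the menu.

**Theorem 1 (Failure of Every Finite Menu).** *For every menu $\mathcal M$ and $\varepsilon\in(0,1)$, there are a two-cohort design and a compatible link $\Lambda_0$ with $m_k=\psi_k(\Lambda_0)$ for $k=1,2$ such that $\theta^{(F)}(\Lambda)\ge1-\varepsilon$ for all $\Lambda\in\mathcal M$.*

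For log-concave menus, the cohorts can be equally large and the true link can be the corrected logit (1). We can also describe the full set of possible truths.

**Theorem 2 (Implications of Agreement).** *Let $\theta\in(0,1)$, and define*
$$E^{(F)}=\big[0,\tfrac{1+\theta}2\big),\qquad E^{(B)}=(2\theta-1,1)\cap[0,1).$$

*(i) Let $\mathcal M$ be a menu of log-concave links, $r\in\{F,B\}$, $t\in E^{(r)}$, and $\varepsilon>0$. There are a design with two equally weighted cohorts and a compatible $\Lambda_\eta$ such that*
$$\theta^{(r)}(\Lambda_\eta)=t\qquad\text{and}\qquad\max_{\Lambda\in\mathcal M}|\theta^{(r)}(\Lambda)-\theta|<\varepsilon.$$

*(ii) Consider any design and any compatible $\Lambda_0$. If $\Lambda_{\log}$ and $\Lambda_{\rm clog}$ both report forward rates at most $\theta$, then $\theta^{(F)}(\Lambda_0)\le(1+\theta)/2$. If both report backward rates at least $\theta$, then $\theta^{(B)}(\Lambda_0)\ge2\theta-1$.*

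The two rates therefore behave differently for a reader who sees only the aggregated reports of one rate. Forward rates that agree to any given tolerance never establish that anyone was persuaded. Backward rates from the two bracketing links do so when both exceed one half. No finite log-concave menu lowers that threshold.

## 5. The Number of Links Required

We now exclude probabilities near the boundary. Fix $\kappa\in(0,1/4]$ and let $U=[\kappa,1-\kappa]$. A design is *interior* if $a_k$, $b_k$, $c_k$, $m_k$, $\psi_k(\Lambda_{\log})$, and $\psi_k(\Lambda_{\rm clog})$ lie in $U$ for every $k$. This condition involves only observed probabilities. By Lemma 2, it places every log-concave counterfactual in $U$.

Fix $r\in\{F,B\}$. A menu $\mathcal M$ is *$(K,\varepsilon)$-exhaustive* if
$$\min_{\Lambda\in\mathcal M}\theta^{(r)}(\Lambda)-\varepsilon\ \le\ \theta^{(r)}(\Lambda_0)\ \le\ \max_{\Lambda\in\mathcal M}\theta^{(r)}(\Lambda)+\varepsilon$$
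for every interior design with at most $K$ cohorts and every compatible $\Lambda_0$. Let $N(K,\varepsilon)$ be the smallest size of an exhaustive menu of log-concave links. Let $N^*(K,\varepsilon)$ be the smallest size when arbitrary links are allowed. Lemma 2 gives $N(1,0)\le2$.

**Theorem 3 (Minimal Menu Size).** *There are constants $C<\infty$ and $\varepsilon_0>0$, depending only on $\kappa$, such that the following hold for either rate and all $\varepsilon\in(0,\varepsilon_0]$.*

*(i) For every $K\ge2$,*
$$C^{-1}\min\{K,\varepsilon^{-1/5}\}\log\frac1\varepsilon\ \le\ \log N(K,\varepsilon)\ \le\ C\min\{K,\varepsilon^{-1/5}\}\log\frac1\varepsilon .$$

*(ii) For every $K\ge C\varepsilon^{-6/5}$,*
$$C^{-1}\varepsilon^{-1/5}\ \le\ \log N^*(K,\varepsilon)\ \le\ C\varepsilon^{-1/5}.$$

The lower bounds use designs with no treatment effect in which every link on the menu reports both rates above $\varepsilon$. Cohorts are paired so that their treated and control baselines are exchanged. First-order link errors then cancel, and the remaining errors all have the same sign.

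The exponent arises as follows. On each of $n$ windows of width about $1/n$, a log-concave link can be perturbed by about $n^{-3}$, independently across windows. The pairing turns this into an error of order $(n^{-3})^2/n^{-1}=n^{-5}$. An accurate menu must therefore anticipate about $n$ separate choices. A log-concave menu must also locate the kinks of the true profile, which costs the logarithm.

The upper bound in part (i) rests on a reduction to simple profiles.

**Proposition 1 (Piecewise-Linear Profiles).** *Fix an interior design and a log-concave $\Lambda$.*

*(a) Some log-concave link whose profile has at most $8K+2$ linear pieces on $U$ gives the same counterfactual as $\Lambda$ in every cohort.*

*(b) For every integer $n\ge1$, some log-concave $\tilde\Lambda$ whose profile has at most $Cn$ linear pieces on $U$ satisfies $|\Psi(\tilde\Lambda)-\Psi(\Lambda)|\le Cn^{-5}$. Here $C$ depends only on $\kappa$.*

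**Remark 1 (Alternatives to a Menu).** By Lemma 1 and Proposition 1(a), the identified set in an interior design is traced out exactly by a finite-dimensional family of compatible links. A simpler outer bound is valid in every design: take the smaller and larger values in Lemma 2 cohort by cohort, and only then aggregate.

**Remark 2 (Pre-Treatment Diagnostics).** If parallel trends are also imposed before the baseline date, earlier periods may reject some links. They need not help, however. Read $k$ as a covariate stratum with a common adoption date. The covariate-adjusted rates in Jun and Lee (2026, Appendix S-2) then have the form (2). If probabilities are constant before adoption, all our examples apply and every link has exactly parallel pre-trends.

## 6. Empirical Example: Curriculum Persuasion

Jun and Lee study the curriculum reform of Cantoni et al. (2017). Consider trust in the central government for the 2007 cohort in its first treated year. Their Tables 3 and 4 imply approximately $(a,b,c,m)=(0.7475,0.8095,0.9165,0.794)$. These rounded inputs give the following point estimates.

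| Link | Counterfactual | Forward rate | Backward rate |
|---|---|---|---|
| $\log p$ | 0.66 | 0.39 | 0.17 |
| Identity | 0.64 | 0.43 | 0.19 |
| Logit | 0.53 | 0.56 | 0.33 |
| $-\log(1-p)$ | 0.42 | 0.64 | 0.47 |

The identity–logit comparison spans about half of the log-concave range. Sampling error aside, the positive finding for this cohort holds under every log-concave link. For event-study estimates, the corresponding check is the one in Remark 1.

## 7. Conclusion

Two links suffice to check a cohort-time persuasion rate against all log-concave alternatives. Once cohorts are aggregated, no fixed finite menu suffices, and even approximate coverage on interior designs requires a menu that grows exponentially with the number of cohorts, up to $\varepsilon^{-1/5}$ of them. These are worst-case statements, and we have not optimized their constants. They suggest carrying out link sensitivity analysis before aggregation, or by optimization over links. Inference for the optimized bounds remains to be developed.

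## Appendix S-1. Proofs of the Results in the Main Text

### S-1.1 Conventions

Constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend at most on $\kappa$. We specify a cohort by its triple $(a,b,c)$.

*Normalization.* Increasing affine transformations of a link do not change $\psi$. We may therefore normalize a log-concave link by $\Lambda(1/2)=0$ and $I(1/2)=1$. Write $I'$ for the right derivative and $\nu=-I''$ for the curvature measure. Concavity and positivity imply that $I(p)/p$ is nonincreasing, that $I(p)/(1-p)$ is nondecreasing, and that
$$2\min\{p,1-p\}\le I(p)\le2\max\{p,1-p\},\qquad|I'(p)|\le\frac{I(p)}{\min\{p,1-p\}}. \tag{3}$$

*Reflection.* The map $\Lambda\mapsto\check\Lambda$, where $\check\Lambda(p)=-\Lambda(1-p)$, preserves log-concavity and fixes $\Lambda_\eta$. It satisfies
$$\psi(1-a,1-b,1-c;\check\Lambda)=1-\psi(a,b,c;\Lambda).$$
To *reflect* a construction is to apply it to the reflected menu, and then reflect the resulting triples and true link.

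*Shifted logarithms.* For $\Lambda(p)=\log(p+z)$ with $z\ge0$,
$$\psi(a,b,c;\Lambda)=a+(b-c)\frac{a+z}{c+z} \tag{4}$$
whenever the right side is in $(0,1)$. If $z(\cdot)\ge0$ is a nondecreasing step function, the continuous profile with $I'(p)/I(p)=1/\{p+z(p)\}$ is piecewise linear and concave. We call the corresponding link the one *generated by* $z(\cdot)$. On each step, it is an increasing affine function of $\log(p+z)$.

### S-1.2 Proof of Lemma 1

Replace the profile $I$ of $\Lambda_0$ by $\min\{I(p),Hp,H(1-p)\}$. For large $H$, this leaves it unchanged on an interval containing all $a_k,b_k,c_k,\psi_k(\Lambda_0)$. The new link $\Lambda$ is log-concave, maps onto $\mathbb R$, and has the same counterfactuals.

Let $s_k=1+(k-1)(j+2)$. Give the never-treated group share $1/2$, response probability $c_k$ at date $s_k-1$, and response probability $b_k$ at dates $s_k,\dots,s_k+j$. Give cohort $k$ share $\pi_k/2$ and untreated probabilities
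$$\Lambda^{-1}\{\Lambda(\mu_{\infty,t})+\Lambda(a_k)-\Lambda(c_k)\}.$$
Each unit draws one uniform variable and, absent treatment, responds when it is below the group's untreated probability. In cohort $k$, treatment raises this threshold to $m_k$ at date $s_k+j$ and changes nothing else. This population has all the stated properties. ∎

### S-1.3 Proof of Lemma 2

Let $F=\Lambda^{-1}$, extended by $0$ and $1$ outside the range of $\Lambda$. On that range $F'=I(F)$, so the monotonicity of $I(p)/p$ and $I(p)/(1-p)$ shows that $\log F$ and $\log(1-F)$ are concave.

The pairs $\{\Lambda(a),\Lambda(b)\}$ and $\{\Lambda(c),\Lambda(a)+\Lambda(b)-\Lambda(c)\}$ have the same sum. If $(a-c)(b-c)\ge0$, the first pair lies between the members of the second. Concavity then gives
$$c\psi\le ab,\qquad(1-c)(1-\psi)\le(1-a)(1-b).$$
Otherwise the second pair lies between the members of the first, and both inequalities reverse. ∎

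### S-1.4 Proof of Theorem 1

Let $M=|\mathcal M|$, $A=4/\varepsilon$, and $\ell=A^{-M-1}/4$. For $\sigma=1,\dots,M+1$, put $B_\sigma=\ell A^{-\sigma}$ and $D_\sigma=\ell A^\sigma$. Let $a=B_{M+1}$ and $c=aA^{-2M-2}$, and choose $z_\sigma\ge0$ with
$$\frac{a+z_\sigma}{c+z_\sigma}=A^{2\sigma}=\frac{D_\sigma}{B_\sigma}.$$

Design $\sigma$ has triples $(a,c+B_\sigma,c)$ and $(c,a+D_\sigma,a)$, with weights proportional to $B_\sigma$ and $D_\sigma$. Write $S_\sigma(\Lambda)=B_\sigma\psi_1(\Lambda)+D_\sigma\psi_2(\Lambda)$. By (4), the link $\log(p+z_\sigma)$ gives counterfactuals $a+D_\sigma\le2D_\sigma$ and $c+B_\sigma\le2B_\sigma$. For this link, $S_\sigma\le4\ell^2$.

Take any link $\Lambda$ and $\sigma<\sigma'$. If
$$\Lambda(a+D_{\sigma'})-\Lambda(a)\le\Lambda(c+B_\sigma)-\Lambda(c),$$
the first counterfactual in design $\sigma$ is at least $D_{\sigma'}$. Otherwise, the second counterfactual in design $\sigma'$ is at least $B_\sigma$. In either case,
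$$\max\{S_\sigma(\Lambda),S_{\sigma'}(\Lambda)\}\ge B_\sigma D_{\sigma'}\ge A\ell^2.$$
Each link thus has $S_\sigma<A\ell^2$ for at most one $\sigma$. Among the $M+1$ designs, choose one with $S_\sigma\ge A\ell^2$ for the whole menu, and let $\Lambda_0=\log(p+z_\sigma)$. Then $\Psi(\Lambda_0)/\Psi(\Lambda)\le\varepsilon$ for all $\Lambda\in\mathcal M$.

Reflect this construction and set $m_k=\psi_k(\Lambda_0)$. In the reflected design,
$$1-\theta^{(F)}(\Lambda)=\frac{1-\Psi(\Lambda_0)}{1-\Psi(\Lambda)}\le\varepsilon.\qquad∎$$

### S-1.5 Proof of Theorem 2

*Part (i).* Fix $R>0$. For small $b,\delta>0$, give equal weights to the triples
$$(R\delta,\ b,\ \delta)\quad\text{and}\quad(\delta^3,\ Rb,\ R\delta^3),$$
and set $\eta=\delta^2$. We let $\delta\to0$ first and then $b\to0$.

For a fixed log-concave link, $\lambda=\lim_{p\downarrow0}p/I(p)$ exists in $[0,\infty)$. Hence, for every $x>0$,
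$$\Lambda(xp)-\Lambda(p)\to\lambda\log x\quad\text{as }p\downarrow0. \tag{5}$$
With $F$ as in the proof of Lemma 2, the counterfactuals converge as $\delta\to0$ to
$$F\{\Lambda(b)+\lambda\log R\}\quad\text{and}\quad F\{\Lambda(Rb)-\lambda\log R\}.$$
If $\lambda=0$, these equal $b$ and $Rb$. If $\lambda>0$, then (5) and monotonicity show that they are asymptotic to $Rb$ and $b$ as $b\to0$. In both cases, the iterated limit of $\Psi(\Lambda)/b$ is $(1+R)/2$.

For the true link, $\Lambda_\eta(R\delta)-\Lambda_\eta(\delta)\to\log R$ and $\Lambda_\eta(\delta^3)-\Lambda_\eta(R\delta^3)\to0$. Also, $\Lambda_\eta$ converges locally uniformly to the logit. Its counterfactuals therefore tend to $Rb/(1-b+Rb)$ and $Rb$. Consequently, for every link in the finite menu,
$$\frac{\Psi(\Lambda_\eta)}{\Psi(\Lambda)}\to\beta:=\frac{2R}{1+R},$$
and $\beta$ can be any number in $(0,2)$.

For the backward rate, take $m_k=\psi_k(\Lambda_\eta)/(1-t)$, which is eventually in $(0,1)$. The true rate is $t$, and all reported rates tend to $1-(1-t)/\beta$. Choose $\beta=(1-t)/(1-\theta)$.

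For the forward rate, reflect the construction and take $1-m_k=(1-t)\{1-\psi_k(\Lambda_\eta)\}$. The true rate is $t$, and all reported rates tend to $1-(1-t)\beta$. Choose $\beta=(1-\theta)/(1-t)$.

In both cases, $t\in E^{(r)}$ ensures that $\beta\in(0,2)$ and that $\Lambda_\eta$ is compatible.

*Part (ii).* The maximum of two nonnegative numbers is at most their sum. Applying Lemma 2 to each cohort gives
$$\Psi(\Lambda_0)\le\Psi(\Lambda_{\log})+\Psi(\Lambda_{\rm clog}),$$
and the same inequality with $1-\Psi$ in place of $\Psi$. The backward hypothesis thus gives $\Psi(\Lambda_0)\le2(1-\theta)\bar m$. The forward hypothesis gives $1-\Psi(\Lambda_0)\le2(1-\bar m)/(1-\theta)$. Substitute these into (2). ∎

### S-1.6 Proof of the Lower Bound in Theorem 3(i)

For both lower bounds, it suffices to find weighted triples and a log-concave $\Lambda_0$, with all entries and all $\psi_k(\Lambda_0)$ in $W=[0.40,0.43]$, such that
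$$\Psi(\Lambda)>\Psi(\Lambda_0)+\varepsilon\quad\text{for all }\Lambda\in\mathcal M. \tag{6}$$
Indeed, reflect the construction and set $m_k=\psi_k(\Lambda_0)$. The formulas in Lemma 2 show that the design is interior. Its true rates are zero, and by (2) all reported rates exceed $\varepsilon$.

**Step 1: A pair of cohorts with a one-signed error.** A *block* is an interval $J=[c,d]\subset W$ of length $\ell\le1/100$ together with a number $z\in[0,1]$. Define $w>0$, $a$, and $\rho$ by
$$3w+\frac{2w^2}{c+z}=\ell,\qquad a=c+w,\qquad\rho=\frac{a+z}{c+z}.$$
Then $d=a+2\rho w$, $\ell/4\le w\le\ell/3$, and $1<\rho\le1.01$. The block contributes the triple $(a,a,c)$ with raw weight $2$ and the triple $(c,d,a)$ with raw weight $\rho$. Under $\log(p+z)$, their counterfactuals are $a+\rho w$ and $c+2w$.

Let $\Lambda$ be any normalized log-concave link. Define $v\in(0,\ell)$ and an increasing bijection $f:[0,v]\to[0,2\rho w]$ by
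$$\Lambda(c+v)-\Lambda(c)=\Lambda(d)-\Lambda(a),\qquad\Lambda(a+f(t))-\Lambda(a)=\Lambda(c+t)-\Lambda(c).$$
By (3), $f'(t)=I(a+f(t))/I(c+t)\in[0.97,1.04]$, so $1.9w\le v\le2.1w$. The counterfactuals under $\Lambda$ are $a+f(w)$ and $c+v$. Their weighted excess over those under $\log(p+z)$ is
$$P=2f(w)+\rho v-4\rho w=2\Big\{f(w)-\frac wvf(v)\Big\}+\frac{\rho(v-2w)^2}{v}. \tag{7}$$
The function $f'$ is Lipschitz, and for almost every $t$,
$$-f''(t)=\frac{f'(t)}{I(c+t)}\,\nu\big((c+t,\ a+f(t))\big)\ge0. \tag{8}$$
Thus $f$ is concave with $f(0)=0$, and both terms on the right of (7) are nonnegative.

**Step 2: A small excess forces small curvature.** We have
$$f(w)-\frac wvf(v)=\int_0^v\frac{\min\{t(v-w),\,w(v-t)\}}{v}\,\{-f''(t)\}\,dt,$$
and the kernel is at least $\min\{t,v-t\}/3$.

For $y\in(c,d)$, let $\Delta(y)=\min\{y-c,d-y\}$. The set of $t\in[0,v]$ with $c+t<y<a+f(t)$ is an interval with endpoints $f^{-1}((y-a)^+)$ and $\min\{v,y-c\}$. If $y\le a$, its length is $y-c$. If $y>a$, the bounds on $f'$ make its length at least $\min\{d-y,w\}/2$. In both cases the length is at least $\Delta(y)/4$.

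The integral of $\min\{t,v-t\}$ over any subinterval of $[0,v]$ is at least one quarter of its squared length. By (7), (8), and Fubini's theorem,
$$\int_{(c,d)}\Delta(y)^2\,\nu(dy)\lesssim P,\qquad|v-2w|\lesssim\sqrt{P\ell}. \tag{9}$$

**Step 3: A small excess determines the slope.** Let $s>0$ and $x\in[c+s,d-s]$. Let $\bar I(p)=I(x)+I'(x)(p-x)$, so that $4/5\le I\le\bar I\le2$ on $J$. Then
$$\int_J(\bar I-I)=\frac12\int_{(c,x]}(y-c)^2\nu(dy)+\frac12\int_{(x,d)}(d-y)^2\nu(dy)\lesssim\frac{\ell^2}{s^2}P,$$
because each integrand on the right is at most $(\ell/s)^2\Delta(y)^2$. By definition of $v$, we have $\int_c^{c+v}1/I=\int_a^d1/I$. Together with (9), this gives
$$\Big|\int_a^d\frac1{\bar I}-\int_c^{c+2w}\frac1{\bar I}\Big|\lesssim\frac{\ell^2}{s^2}P+\sqrt{P\ell}. \tag{10}$$

Put $\gamma=I(x)-(x+z)I'(x)$. The map $p\mapsto p^*=\rho(p+z)-z$ carries $[c,c+2w]$ onto $[a,d]$, and $\bar I(p^*)=\rho\bar I(p)-(\rho-1)\gamma$. The difference in (10) therefore equals
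$$(\rho-1)\gamma\int_c^{c+2w}\frac{dp}{\bar I(p)\bar I(p^*)},$$
whose absolute value is $\gtrsim\ell^2|\gamma|$. Hence
$$|\gamma|\lesssim P/s^2+\sqrt{P/\ell^3}. \tag{11}$$

Now take two blocks of length $\ell$, with parameters $z,z'$, that overlap in an interval of length at least $2s$. Apply (11) to both at the midpoint $x$ of the overlap. Since $(x+z')\gamma-(x+z)\gamma'=(z'-z)I(x)$, we have $|\gamma|+|\gamma'|\gtrsim|z-z'|$. The two excesses of any one log-concave link therefore satisfy
$$\max\{P,P'\}\gtrsim\min\{s^2|z-z'|,\ \ell^3|z-z'|^2\}. \tag{12}$$

**Step 4: Counting.** Suppose first that $K\ge4$. For an integer $q\ge16$, set
$$n=\min\{\lfloor K/4\rfloor,q\},\qquad\ell=\frac1{100n},\qquad u_i=0.4+3(i-1)\ell.$$
Given $\xi\in\{1,\dots,q\}^n$, let $x_i=u_i+\ell+\xi_i\ell/q$. At site $i$, place the two blocks
$$\big([x_i-\ell,x_i],\ (i-1)/n\big)\quad\text{and}\quad\big([x_i,x_i+\ell],\ i/n\big).$$
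This gives $4n\le K$ cohorts with total raw weight at most $8n$. Let $\Lambda_0$ be generated by $z(p)=\#\{i:x_i\le p\}/n$. It has zero excess on every block.

For two different values of $\xi_i$, the right block of the smaller value and the left block of the larger value overlap in length at least $\ell/q$. Their parameters differ by $1/n$. The right side of (12) is then $\gtrsim\min\{n^{-3}q^{-2},n^{-5}\}\ge q^{-5}$.

So there is an absolute constant $C_1$ with the following property. Call a site *cheap* for a link if its total excess there is below $\tau=q^{-5}/C_1$. Then, for each log-concave link, site $i$ is cheap for at most one value of $\xi_i$.

Draw $\xi$ uniformly. A given link has at least $n/2$ cheap sites with probability at most $2^nq^{-n/2}$. If $|\mathcal M|<(q/4)^{n/2}$, some $\xi$ leaves every link on the menu with fewer than $n/2$ cheap sites. All excesses are nonnegative, so
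$$\Psi(\Lambda)-\Psi(\Lambda_0)\ge\frac{(n/2)\tau}{8n}=\frac\tau{16}\quad\text{for all }\Lambda\in\mathcal M.$$
Take the largest $q$ with $\tau/16>\varepsilon$. Then $q\asymp\varepsilon^{-1/5}$ and (6) holds. Thus $\log N(K,\varepsilon)\ge(n/2)\log(q/4)$, which is the claimed bound.

For $K\in\{2,3\}$, use the single block $[0.40,0.41]$ with $z\in\{1/q,\dots,1\}$. By (12), after enlarging $C_1$, each link has excess below $\tau$ for at most one $z$. Hence $N(K,\varepsilon)\ge q$. ∎

### S-1.7 Proof of the Lower Bound in Theorem 3(ii)

For any link, let $f(t)=\psi(a,c+t,c;\Lambda)-a$ and $g(y)=\psi(c,a+y,a;\Lambda)-c$. Both are nonnegative and nondecreasing. For each $(t,y)\in(0,B)\times(0,D)$, comparing $\Lambda(a+y)-\Lambda(a)$ with $\Lambda(c+t)-\Lambda(c)$ shows that $y\le f(t)$ or $t\le g(y)$. This gives Young's inequality,
$$\int_0^Bf+\int_0^Dg\ge BD. \tag{13}$$

For an integer $n$, let $\ell=1/(100n)$ and $u_i=0.4+3(i-1)\ell$. At site $i$, take $c=u_i$ and $a=c+\ell$. For $\sigma\in\{0,1\}$, put
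$$z_\sigma=\frac{2i-2+\sigma}{2n},\qquad\rho_\sigma=\frac{a+z_\sigma}{c+z_\sigma},\qquad B_\sigma=\frac\ell{\sqrt{\rho_\sigma}},\qquad D_\sigma=\ell\sqrt{\rho_\sigma}.$$

For now, allow a continuum of cohorts. Choose $\sigma=\sigma_i$ at each site. Give Lebesgue weight to the triples $(a,c+t,c)$ for $0<t<B_\sigma$ and $(c,a+y,a)$ for $0<y<D_\sigma$. The total raw weight over all sites is below one.

Let $\Lambda_0$ be generated by a nondecreasing step function that takes the chosen value $z_{\sigma_i}$ on $[u_i,u_i+3\ell)$. By (4), it has $f(t)=\rho_\sigma t$ and $g(y)=y/\rho_\sigma$, so its two integrals sum to $\ell^2$. The excess of any other link at the site is
$$E(\sigma)=\int_0^{B_\sigma}f+\int_0^{D_\sigma}g-\ell^2,$$
which is nonnegative by (13). Apply (13) also to $(B_0,D_1)$ and $(B_1,D_0)$. Since $\rho_0-\rho_1\ge\ell/(8n)$,
$$E(0)+E(1)\ge B_0D_1+B_1D_0-2\ell^2=\ell^2\,\frac{(\sqrt{\rho_0}-\sqrt{\rho_1})^2}{\sqrt{\rho_0\rho_1}}\gtrsim n^{-6}.$$

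Choose the $\sigma_i$ by independent fair coin flips. By Hoeffding's inequality, a given link incurs its larger excess at fewer than $n/4$ sites with probability at most $e^{-n/8}$. If $|\mathcal M|<e^{n/8}$, some choice therefore gives $\Psi(\Lambda)-\Psi(\Lambda_0)\gtrsim n^{-5}$ for the whole menu.

Finally, replace each of the $2n$ segments of cohorts by the midpoints of $Q$ equal subsegments, dividing its weight equally. The integrands are monotone with values in $[0,1]$, so $\Psi$ changes by at most $1/Q$ for every link. A choice $Q\asymp n^5$ preserves half the gap and uses $O(n^6)$ cohorts. Taking $n$ to be a sufficiently small multiple of $\varepsilon^{-1/5}$ gives (6), and so $\log N^*(K,\varepsilon)\ge n/8$. ∎

### S-1.8 Proof of Proposition 1

**A linearization.** Fix the design and a normalized log-concave $\Lambda$. Put $d_k=\psi_k(\Lambda)$ and
$$r_k(h)=h(a_k)+h(b_k)-h(c_k)-h(d_k),\qquad L(h)=\sum_k\pi_kI(d_k)\,r_k(h).$$
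Let $V$ be either $U$ or $U'=[\kappa/2,1-\kappa/2]$, and let $\|\cdot\|$ be the supremum norm on $V$. Then $|L(h)|\le8\|h\|$.

Suppose that $\tilde\Lambda=\Lambda+h$ is a continuous link, is $C^1$ with $\tilde\Lambda'\gtrsim1$ on $V$, and has all its counterfactuals $\tilde d_k$ in $V$. Then $\tilde\Lambda(\tilde d_k)-\tilde\Lambda(d_k)=r_k(h)$. By the mean value theorem, $\tilde d_k-d_k=r_k(h)/\tilde\Lambda'(\zeta)$ for some $\zeta$ between them. Hence $|\zeta-d_k|\lesssim\|h\|$. Since $I$ is Lipschitz on $V$, we get $|1/\tilde\Lambda'(\zeta)-I(d_k)|\lesssim\|h\|+\|h'\|$. Therefore
$$|\Psi(\tilde\Lambda)-\Psi(\Lambda)-L(h)|\lesssim\|h\|\,(\|h\|+\|h'\|). \tag{14}$$

**Local replacements.** On an interval $J=[u,v]\subset U$, let $I_-$ be the chord of $I$. Let $I_+$ be the minimum of the two endpoint tangents, with slopes $I'(u+)$ and $I'(v-)$. Consider any concave function on $J$ that agrees with $I$ at the endpoints and has slopes in $[I'(v-),I'(u+)]$. It lies between $I_-$ and $I_+$. Substituting such functions for $I$ on the intervals of a partition of $U$ yields another positive concave profile.

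**Part (a).** Partition $U$ at the points $a_k,b_k,c_k,d_k$ into at most $4K+1$ intervals. On each, use the intermediate value theorem to choose a convex combination $\tilde I$ of $I_-$ and $I_+$ with $\int_J1/\tilde I=\int_J1/I$. It has at most two linear pieces. The new link has the same increments between partition points as $\Lambda$, and hence the same counterfactuals.

**Part (b).** By (3), $\nu(U)\lesssim1$. Partition $U$ into $O(n)$ intervals $J$, each with length at most $1/n$ and with $\nu$-mass at most $1/n$ on its interior $J^\circ$. Then $I_+-I_-\le n^{-2}$ on each $J$.

For a finite positive measure $\tilde\nu$ on $J^\circ$, define
$$e(p)=\int_{J^\circ}(p-y)^+\,(\nu-\tilde\nu)(dy),\qquad p\in J.$$
We require $\tilde\nu$ to have the same mass and first moment as $\nu$ on $J^\circ$, and also
$$\int_J\frac e{I^2}=0,\qquad L\Big(p\mapsto\int_{J\cap[\kappa,p]}\frac e{I^2}\Big)=0. \tag{15}$$
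By Fubini's theorem, these four conditions say that $\tilde\nu$ and $\nu$ give the same integrals to four bounded functions on $J^\circ$. Richter's (1957) theorem states that the integrals of finitely many integrable functions against a positive measure are reproduced by a positive measure with at most as many atoms as there are functions. We can thus choose $\tilde\nu$ to consist of at most four atoms.

The function $I_1=I+e$ is concave with at most five linear pieces on $J$. It has the same endpoint values and slopes as $I$, so $|e|\le n^{-2}$. The identity
$$\frac1{I_1}-\frac1I=-\frac e{I^2}+\frac{e^2}{I^2I_1} \tag{16}$$
and (15) give $0\le\int_J(1/I_1-1/I)\lesssim n^{-5}$. On the other hand, $\int_J1/I_+\le\int_J1/I$. So some convex combination $\tilde I$ of $I_1$ and $I_+$ satisfies $\int_J1/\tilde I=\int_J1/I$. It has at most six linear pieces. Because $\tilde I\ge I_1$,
$$\int_J\Big|\frac1{\tilde I}-\frac1{I_1}\Big|=\int_J\Big(\frac1{I_1}-\frac1I\Big)\lesssim n^{-5}. \tag{17}$$

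Make this replacement on every $J$, and define on $U$
$$h(p)=\int_\kappa^p\Big(\frac1{\tilde I}-\frac1I\Big),\qquad h_1(p)=-\int_\kappa^p\frac e{I^2}.$$
Both functions vanish at all partition points. Since $\|h'\|\lesssim n^{-2}$, we have $\|h\|\lesssim n^{-3}$. By (16) and (17), $\|h-h_1\|\lesssim n^{-5}$. By (15), $L(h_1)=0$, so $|L(h)|\lesssim n^{-5}$.

The new link equals $\Lambda+h$ on $U$. It is log-concave, so its counterfactuals lie in $U$ by Lemma 2. Now (14) gives $|\Psi(\tilde\Lambda)-\Psi(\Lambda)|\lesssim n^{-5}$. ∎

### S-1.9 Proof of the Upper Bounds in Theorem 3

On interior designs, both rates are decreasing Lipschitz functions of $\Psi\in U'$. It therefore suffices to bracket $\Psi(\Lambda_0)$ up to a small multiple of $\varepsilon$.

**Part (i).** By Proposition 1, we may replace $\Lambda_0$ by a normalized log-concave link whose profile has at most $R\lesssim\min\{K,\varepsilon^{-1/5}\}$ linear pieces on $U$. On $U$, such a profile is a minimum of $R$ affine functions, whose coefficients are bounded by (3).

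Group these links by rounding the $2R$ coefficients to a grid of mesh $\delta$, and put one representative of each nonempty group on the menu. The menu does not depend on the design. Two links in one group differ by $O(\delta)$ in $C^1(U)$, so by (14) their values of $\Psi$ differ by $O(\delta)$. Taking $\delta$ to be a small multiple of $\varepsilon$ gives $\log N(K,\varepsilon)\lesssim R\log(1/\varepsilon)$.

**Part (ii).** Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\chi=1$ on $U'$. For normalized $\Lambda_0$, (3) shows that the third derivative of $\chi\Lambda_0$ is a signed measure of total variation $O(1)$.

There is an orthonormal wavelet basis of $L^2(\mathbb R)$ with compactly supported $C^1$ generators whose wavelet $\varphi$ has three vanishing moments (Daubechies, 1988). Expand
$$\chi\Lambda_0=\sum_{j\ge0}\sum_i\alpha_{ji}\varphi_{ji},\qquad\varphi_{ji}(p)=\varphi(2^jp-i),$$
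where $j$ now indexes levels and level zero also includes the translates of the scaling function. At level $j$, only a fixed set of $D_j\asymp2^j$ indices is needed. Integrating by parts three times, and using the bounded overlap of the supports, gives
$$\sum_i|\alpha_{ji}|\le C_22^{-2j}$$
for a constant $C_2\ge1$ depending only on $\kappa$. In particular, the series converges in $C^1$.

*Rounding.* Let $n=2^{j_0}$. Discarding the levels $j>3j_0$ changes the function by $O(n^{-6})$ and its derivative by $O(n^{-3})$. For the remaining levels, put
$$\delta_j=n^{-3}2^{-3|j-j_0|/2},\qquad N_j=\lceil C_22^{-2j}/\delta_j\rceil .$$
The vector with entries $y_i^0=|\alpha_{ji}|/\delta_j$ belongs to the polytope
$$\Big\{y:\ \lfloor y_i^0\rfloor\le y_i\le\lceil y_i^0\rceil,\ \ \sum_iy_i\le N_j\Big\},$$
whose vertices are integer vectors. We replace each $\alpha_{ji}$ by $\operatorname{sign}(\alpha_{ji})\delta_jy_i$ for some vertex $y$. Since the functional $L$ associated with $\Lambda_0$ is linear, we can choose the vertex at every level so that $L$ does not decrease.

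On $U'$, the rounded function is $\Lambda_0+h$, where
$$\|h\|\lesssim n^{-6}+\sum_j\delta_j\lesssim n^{-3},\qquad\|h'\|\lesssim n^{-3}+\sum_j2^j\delta_j\lesssim n^{-2},\qquad L(h)\ge-O(n^{-6}).$$
For large $n$, its derivative is at least $1/4$ on $U'$. Extend it linearly outside $U'$ to a link $\tilde\Lambda$. Since $|r_k(h)|\lesssim n^{-3}$ and $d_k\in U$, its counterfactuals lie in $U'$. By (14),
$$\Psi(\tilde\Lambda)\ge\Psi(\Lambda_0)-O(n^{-5}).$$
Choosing vertices at which $L$ does not increase gives a second link with $\Psi\le\Psi(\Lambda_0)+O(n^{-5})$.

*Counting.* Let the menu consist of all links obtainable in this way. The number of vectors in $\mathbb Z^D$ with $\ell_1$ norm at most $N$ is at most
$$2^\mu\binom{N+D}{\mu}\le\Big(\frac{12\max\{N,D\}}\mu\Big)^\mu,\qquad\mu=\min\{N,D\}.$$
At level $j_0-t$, we have $D_j\asymp n2^{-t}$ and $N_j\asymp n2^{7t/2}$. At level $j_0+t$ with $t\le2j_0$, we have $D_j\asymp n2^t$ and $N_j\asymp n2^{-t/2}$. The logarithm of the menu size is therefore
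$$\lesssim n\sum_{t\ge0}(1+t)2^{-t/2}\lesssim n.$$
Taking $n\asymp\varepsilon^{-1/5}$ sufficiently large gives $\log N^*(K,\varepsilon)\lesssim\varepsilon^{-1/5}$ for every $K$. ∎
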